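# A system-level approach to the existence of feedback Nash equilibria with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work establishes the existence of stabilising feedback Nash equilibria, in finite-dimensional linear time-invariant policies, for a broad class of discrete-time infinite-horizon linear-quadratic games. We consider two or more players, a jointly stabilisable plant, positive definite state and own-input weights, and no redundant inputs within a player. It suffices that the players' input channels be linearly independent, or that no player be charged for its rivals' inputs and the plant have no unit-circle eigenvalue. Any finite number of leading policy coefficients can be prescribed, so equilibria exist under arbitrary finite delays. With independent channels, the policies can be chosen stable if two players' costs are non-proportional at every frequency, which holds for almost all weights. A four-state game shows that this last condition cannot be dropped.

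## I. Introduction

Networked control systems are often run by agents whose objectives conflict. A feedback Nash equilibrium (FNE) describes policies that no agent wishes to change, given how the others react to the state. Neto, Mulas and Corona [1] proposed to seek equilibria among convolution policies, parametrised through System Level Synthesis (SLS, [2]). They leave open whether an equilibrium exists in this class, and which actuation and communication delays are compatible with existence.

For memoryless policies, existence amounts to solving coupled algebraic Riccati equations [3]. The known results need special structure, such as a sufficiently stable plant in continuous time [4], a scalar state [5], [6], or a potential function [7]. Salizzoni, Hall and Kamgarpour [8] note that the scalar conditions have not been extended to vector states, and report Riccati recursions that cycle or fail to converge. For delayed information, Riccati characterisations are available in particular settings [9].

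Memory is known to create equilibria in deterministic games, because a deviation can be detected exactly. On finite horizons, full-rank noise removes this effect [3], [10]. Dynamic extensions of the state have been used to construct approximate equilibria [11]. To our knowledge, no general existence theorem is available for exact equilibria in linear time-invariant policies.

In this work, we prove such a theorem. Our contributions are:

(i) Under Assumptions 1 and 2 below, a stabilising FNE exists in finite-dimensional linear time-invariant policies, and any finite number of its leading coefficients can be prescribed (Theorem 1). No weak coupling, symmetry or open-loop stability is required.

(ii) Under the same assumptions, equilibria exist for all finite delays. Moreover, the coupled Riccati equations have a stabilising solution once a suitable cost-free filter is appended to the state (Corollaries 1.1 and 1.2).

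(iii) If the input channels are independent and two players' costs are non-proportional at every frequency, the policies can be chosen stable (Theorem 2). Without the second condition, stable equilibrium policies may fail to exist, whatever their memory (Theorem 3).

Our equilibrium condition extends the return-difference identity, which Huang, Zhang and Zhu [12] used for memoryless equilibria. Providing incentives through later reactions to a noisy public signal is an idea from repeated games [13]. Raising winding numbers to gain freedom is familiar from nonlinear Riemann–Hilbert problems [14]. Winding numbers also govern the existence of open-loop equilibria [15].

The paper is organised as follows. Section II defines the games, Section III presents the existence results, Section IV gives examples, and Section V concludes. The longer proofs are in the Supplementary Material.

### A. Notation

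We use the delay variable $\lambda=1/z$, the unit circle $\mathbb T$, and the closed unit disc $\mathbb D$. The Wiener algebra $\mathcal A$ consists of the series $F=\sum_{k\in\mathbb Z}F_k\lambda^k$ with real, absolutely summable coefficients. A ring and the matrices over it share the same symbol. We write
$$F^\sim(\lambda)=F(1/\lambda)^\top,\qquad [F]_+=\textstyle\sum_{k\ge1}F_k\lambda^k .$$
A series is *causal* ($F\in\mathcal A_+$) if it has no negative powers, and *anticausal* ($F\in\mathcal A_-$) if $[F]_+=0$. For anticausal $Y$, we have $[Y[F]_+]_+=[YF]_+$. A *unit* of a ring is an element or square matrix invertible over it. For a fixed $\nu$, $F\equiv G$ means equality modulo $\lambda^\nu$.

The ring $\mathcal R\subset\mathcal A$ contains the real-rational functions without poles on $\mathbb T$, and $\mathcal R_+=\mathcal R\cap\mathcal A_+$ is $\mathcal{RH}_\infty$. A *Blaschke product* is a scalar $\theta\in\mathcal R_+$ with $\theta^\sim\theta=1$. A bounded operator is *split* if it has a bounded right inverse. We use the following classical facts.

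- Finitely many elements of $\mathcal A_+$ with no common zero in $\mathbb D$ generate the unit ideal (Wiener). Hence a causal matrix with full column rank on $\mathbb D$ has a causal left inverse.
- A scalar in $\mathcal R$ that is positive on $\mathbb T$ equals $o^\sim o$ for a unit $o$ of $\mathcal R_+$, its *spectral factor*.
- A matrix over $\mathcal R$ with full row rank on $\mathbb T$ has, over $\mathcal R$, a right inverse and a kernel basis valid at every point of $\mathbb T$ (Smith form).
- Every $F\in\mathcal R$ becomes causal when multiplied by a suitable Blaschke product.
- Operators near a split operator are split, with uniformly bounded right inverses.

## II. Noncooperative games and policies with memory

Players $p\in\mathcal P=\{1,\dots,N_P\}$, with $N_P\ge2$, choose inputs $u^p_t\in\mathbb R^{m_p}$ to the system
$$x_{t+1}=Ax_t+\sum_{p\in\mathcal P}B^pu^p_t+w_t,\qquad x_0\in\mathbb R^n\text{ given}.\tag{1}$$
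The noise is i.i.d., with zero mean and covariance $\Sigma_w\succ0$. With $u_t\in\mathbb R^m$ the joint input, player $p$ minimises
$$J^p=\limsup_{\tau\to\infty}\frac1\tau\,\mathrm E\sum_{t<\tau}\|y^p_t\|^2,\qquad y^p_t=C^px_t+D^pu_t.\tag{2}$$
Let $B=[B^1\cdots B^{N_P}]$, and let $E^p$ be the block column of $I_m$ belonging to player $p$. Put $D^{pq}=D^pE^q$, $Q^p=C^{p\top}C^p$ and $R^p=D^{p\top}D^p$. The $i$-th column of $B$ is $b_i$. A subscript $i$ on a player's data refers to the owner of input $i$, as in $R_i$.

**Assumption 1.** The pair $(A,B)$ is stabilisable. For each $p$, the matrices $B^p$, $C^p$ and $D^{pp}$ have full column rank, and $C^{p\top}D^p=0$.

A further condition is needed when the players can cancel each other's inputs. Rotate each player's input coordinates so that the projection of $\ker B$ onto them is spanned by coordinate vectors. Call these inputs *shared* and collect their indices in $\mathcal I$. Then $\ker B\subseteq\mathbb R^{\mathcal I}$.

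**Assumption 2.** One of the following holds:

a) $B$ has full column rank;

b) $A$ has no eigenvalue on $\mathbb T$, and there is $\Gamma\in\mathbb R^{m\times n}$ with $B\Gamma=0$ such that $[\,b_i^\top\Gamma^\top R_ie_{i'}\,]_{i,i'\in\mathcal I}$ is invertible.

A *policy* is a formal series $K^p=\sum_{k\ge0}K^p_k\lambda^k$, acting as $u^p_t=\sum_{k\le t}K^p_kx_{t-k}$. It is *finite-dimensional* if it is rational, and *stable* if $K^p\in\mathcal A_+$. A profile $K=\mathrm{col}(K^p)$ is *stabilising* if its system level responses
$$\Phi_x=\lambda(I-\lambda A-\lambda BK)^{-1},\qquad\Phi_u=K\Phi_x$$
lie in $\mathcal A_+$. The finite-dimensional stabilising profiles are those parametrised in [1, Theorem 1]. A *deviation* of player $p$ is any rule making $u^p_t$ a measurable function of $x_0,\dots,x_t$.

**Definition 1.** A stabilising profile $K$ is an *FNE* if, for every $x_0$, no player can lower $J^p$ by a deviation while its rivals keep their policies. It is *perfect* if, in addition, after any history $x_0,\dots,x_\tau$ and with $w_t=0$ for $t\ge\tau$, no deviation from time $\tau$ onwards lowers $\sum_{t\ge\tau}\|y^p_t\|^2$.

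**Remark 1.** The system-level best responses in [1] hold the rivals' responses $\Phi_u^{-p}$ fixed. Definition 1 holds their policies fixed, so the rivals react to the states that a deviation produces.

**Definition 2.** Two players are *aligned* at $\lambda\in\mathbb T$ if their stage costs $\|C^px+D^pu\|^2$ are proportional on $\{(x,u)\in\mathbb C^{n+m}:x=\lambda(Ax+Bu)\}$.

The next result describes the scope of these conditions.

**Proposition 1.** Let Assumption 1 hold.

a) The matrix $\Gamma$ of Assumption 2b exists if $D^{pq}=0$ for all $q\ne p$. For each $B$, it also exists for all weights $(R^p)_{p\in\mathcal P}$ outside a proper algebraic set.

b) If $B$ has full column rank, then players 1 and 2 are nowhere aligned for almost every $Q^1\succ0$, whatever the other data.

c) They are also nowhere aligned if $A$ has no eigenvalue on $\mathbb T$, $D^{pq}=0$ for $q\ne p$, and $Q^1$ is a multiple of $Q^2$.

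## III. Existence of equilibria via system level synthesis

In this section, we first write the equilibrium conditions as a quadratic equation in the closed-loop responses. We then find a nondegenerate solution of its homogeneous part and perturb it into an equilibrium. Assumption 1 is in force throughout.

### A. System-level equilibrium conditions

Put $w_{-1}=x_0$. If player $p$ deviates to $u^p=K^px+d$, its rivals cannot distinguish $B^pd$ from noise. Hence
$$y^p=T^pw+Z^pd,\qquad T^p=C^p\Phi_x+D^p\Phi_u,\qquad Z^p=T^pB^p+D^{pp}.\tag{3}$$

**Lemma 1.** Every FNE satisfies
$$[Z^{p\sim}T^p]_+=0,\qquad p\in\mathcal P.\tag{4}$$
Conversely, a finite-dimensional stabilising profile is a perfect FNE if (4) holds and every $Z^p$ has full column rank on $\mathbb D$.

Fix $K_s$ such that $A_s=A+BK_s$ is Schur stable, and define
$$G_x=\lambda(I-\lambda A_s)^{-1},\quad F^p=(C^p+D^pK_s)G_x,\quad G^p=F^pB+D^p,\quad\Pi^p=G^{p\sim}G^p.$$
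Since $C^p$ is injective and $C^{p\top}D^p=0$,
$$\ker G^p(\lambda)=\ker B\cap\ker D^p\qquad(0<|\lambda|\le1).\tag{5}$$
Players $p$ and $q$ are aligned at $\lambda$ exactly when $\Pi^p(\lambda)$ and $\Pi^q(\lambda)$ are proportional.

The map $K\mapsto V=\Phi_u-K_s\Phi_x$ is a bijection from the stabilising profiles onto $\lambda\mathcal A_+^{m\times n}$. Its inverse is given by
$$\Phi_x=G_x(I+BV),\qquad K=K_s+\lambda^{-1}V(I+BV)^{-1}(I-\lambda A_s).\tag{6}$$
Let $M=I+VB$, with columns $M_i=e_i+Vb_i$. Then $T^p=F^p+G^pV$ and $Z^p=G^pME^p$. Let $\mathsf W(M)$ and $\Psi(M)$ have the rows $M_i^\sim\Pi_i$ and $M_i^\sim G_i^\sim F_i$, respectively. Condition (4) becomes
$$[\mathsf W(M)V+\Psi(M)]_+=0.\tag{7}$$
Because $M_i^\sim G_i^\sim D_i$ is anticausal, multiplying (7) on the right by $B$ gives exactly
$$[\mathsf W(M)M]_+=0.\tag{8}$$

Nondegenerate solutions are automatically finite-dimensional.

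**Lemma 2.** If $V\in\lambda\mathcal A_+$ solves (7) and $\mathsf W(M)$ is invertible on $\mathbb T$, then $V$ is rational.

*Proof.* On $\mathbb T$, $V=\mathsf W^{-1}(Y-\Psi)$ with $Y$ anticausal. The entries of $\mathsf W$ and $\Psi$ are sums of products of anticausal functions and elements of $\mathcal R$. The right-hand side is therefore meromorphic on $|\lambda|>1$, including infinity, and continuous up to $\mathbb T$. By Morera's theorem, $V$ extends meromorphically to the Riemann sphere. ∎

### B. Carriers

Consider any data $\Pi_i=\Pi_i^\sim\in\mathcal R^{m\times m}$ and $b_i\in\mathbb R^n$, for $i=1,\dots,m$. For $H\in\mathcal A^{m\times n}$, let $W(H)$ have the rows $(Hb_i)^\sim\Pi_i$. The quadratic part of (7) and its derivative are
$$\mathcal Q(H)=[W(H)H]_+,\qquad\Lambda_H\eta=[W(H)\eta+W(\eta)H]_+ .$$
A bounded linear map $\mathcal T:\lambda\mathcal A_+\to\mathcal A$ is *tame* if $\theta\mathcal T$ has only causal values for some fixed Blaschke product $\theta$.

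**Definition 3.** A matrix $H\in\mathcal R^{m\times n}$ is a *carrier* if $\mathcal Q(H)=0$, $W(H)$ is invertible on $\mathbb T$, and $\Lambda_H$ has a tame right inverse $\mathcal T$. The carrier is *causal* if $H$ and all values of $\mathcal T$ are causal.

For every Blaschke product $\theta$,
$$W(\theta H)=\theta^{-1}W(H),\qquad\mathcal Q(\theta H)=\mathcal Q(H),\qquad\Lambda_{\theta H}(\theta\eta)=\Lambda_H\eta.\tag{9}$$
Thus any carrier can be made causal, and then delayed at no cost.

**Lemma 3.** Under Assumptions 1 and 2, the data of the game admit a causal carrier.

A large delayed carrier makes the players react strongly to old disturbances, and hence to old deviations. Since $\Lambda_H$ is surjective, small changes to this reaction can offset any incentive to deviate. The next lemma performs the correction and also secures the rank condition of Lemma 1.

**Lemma 4.** Let $\mathcal F(\epsilon,X)$ be a smooth map from $\mathbb R\times\mathcal A_+^{m\times k}$ to a Banach space, with $\mathcal F(0,\theta X)=\mathcal F(0,X)$ for all Blaschke products $\theta$. Let $H\in\mathcal R_+$ satisfy $\mathcal F(0,H)=0$, with $\partial_X\mathcal F(0,H)$ split. Fix $\nu\ge1$, a polynomial matrix $\bar X$, and finitely many triples $(L,\Xi,E)$ of real matrices such that:

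- $\operatorname{rank}L$ exceeds the number of columns of $\Xi$;
- $L(\bar X(0)\Xi+E)$ has full column rank, and so does $LH\Xi$ on $\mathbb T$.

Then, for some Blaschke product $\theta$, every neighbourhood of $(0,\theta H)$ contains a zero $(\epsilon,X)$ of $\mathcal F$ such that $\epsilon>0$, $X\equiv\epsilon\bar X$, and every $L(X\Xi+\epsilon E)$ has full column rank on $\mathbb D$.

### C. Feedback Nash equilibria with prescribed coefficients

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $\tau\ge1$ and all $\bar K_0,\dots,\bar K_{\tau-1}\in\mathbb R^{m\times n}$, the game has a finite-dimensional perfect FNE with $K_k=\bar K_k$ for $k<\tau$.

*Proof.* Set $\nu=\tau+1$. Let $\bar V$ be the formal series $\Phi_u-K_s\Phi_x$ of the profile $\sum_{k<\tau}\bar K_k\lambda^k$, truncated modulo $\lambda^\nu$. By (6), any $V\equiv\bar V$ gives the prescribed coefficients. Let $\mathcal F(\epsilon,X)$ have the rows
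$$\big[(\epsilon e_i+Xb_i)^\sim(\Pi_iX+\epsilon G_i^\sim F_i)\big]_+ .$$
Then $\mathcal F(0,\cdot)=\mathcal Q$. For $\epsilon>0$, the equation $\mathcal F=0$ is (7) with $V=X/\epsilon$.

We apply Lemma 4 with the carrier $H$ of Lemma 3, with $\bar X=\bar V$, and with the triples $(L^p,B^p,E^p)$, where $L^p=\mathrm{col}(B,D^p)$. Here $\bar V(0)=0$ and $L^pE^p$ has full column rank. Since $W(H)$ is invertible on $\mathbb T$, the matrix $G^pHB^p$ has full column rank there. By (5), so does $L^pHB^p$.

It remains to check that $\operatorname{rank}L^p>m_p$. Otherwise $\operatorname{rank}B=m_p<m$ and $\ker B\subseteq\ker D^p$. A rival's column of $B$ is then a nonzero combination of the columns of $B^p$, so player $p$ owns a shared input $i$. But $B\Gamma=0$ forces $\Gamma^\top R_i=0$, contradicting Assumption 2.

Lemma 4 thus gives a solution $V\equiv\bar V$ of (7) for which every $L^pME^p$ has full column rank on $\mathbb D$. By (5) and $Z^p(0)=D^{pp}$, so does every $Z^p$. We can choose the solution with $\epsilon\mathsf W(M)$ close enough to $W(\theta H)$ to be invertible on $\mathbb T$. Lemmas 2 and 1 complete the proof. ∎

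#### Structural and operational constraints

**Corollary 1.1.** Let Assumptions 1 and 2 hold. Consider any restrictions on finitely many coefficients of $K$, $\Phi_x$ and $\Phi_u$. If some profile satisfies them, then so does a finite-dimensional perfect FNE. In particular, an FNE exists for every pattern of finite delays between states and inputs.

*Proof.* The leading coefficients of $K$ determine those of the responses, so Theorem 1 applies. For delays, prescribe $\bar K_k=0$ up to the largest delay. Restricting the deviations cannot destroy an equilibrium. ∎

This covers the sparsity constraints of [1] whenever they are consistent and their masks are eventually full. Since the responses are summable, these equilibria also respect any state and input constraint sets with the origin in their interior, provided that $x_0$ and the noise amplitude are small enough.

#### Coupled Riccati equations

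**Corollary 1.2.** Let Assumptions 1 and 2 hold. There is a filter $\xi_{t+1}=A_\xi\xi_t+B_\xi x_t$ with the following property. If $(\tilde A,\tilde B)$ describes the extended state $(x,\xi)$, then
$$P^p=\mathrm{diag}(Q^p,0)+\tilde K^\top R^p\tilde K+A_c^\top P^pA_c,\qquad E^{p\top}(R^p\tilde K+\tilde B^\top P^pA_c)=0\qquad(p\in\mathcal P)$$
has a solution with all $P^p\succeq0$ and $A_c=\tilde A+\tilde B\tilde K$ Schur stable.

*Proof.* Take a minimal realisation $u_t=\tilde K\,\mathrm{col}(x_t,\xi_t)$ of a profile from Theorem 1. By reachability, every $(x,\xi)$ arises after some history. Without further noise, $x_t$ and $u_t$ tend to zero, and so does $\xi_t$ by observability. Hence $A_c$ is Schur stable, and the first equation defines the continuation costs. The second is the optimality condition for one-step deviations, which holds by perfection. ∎

#### Stable policies

The policies in Theorem 1 may have unstable poles. The loop is then internally stable for a joint realisation, as in [1, Theorem 1], but separately implemented copies of the filter can drift apart under numerical errors. The next result removes this drawback.

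**Theorem 2.** Let Assumptions 1 and 2a hold, and suppose that some two players are nowhere aligned on $\mathbb T$. Then the FNE in Theorem 1 can be chosen with $K^p\in\mathcal{RH}_\infty$ for every $p$.

Each player can then run its own minimal realisation. Indeed, the stacked filter matrix $A_\xi$ is Schur stable, so $\det(I-\lambda A_\xi)\det(I-\lambda A-\lambda BK)$ has no zero in $\mathbb D$. By Proposition 1b, Theorem 2 applies to almost every game satisfying Assumptions 1 and 2a. By Proposition 1c, it applies to the chain network of [1] with its constraints removed.

## IV. Examples

We give an explicit equilibrium with memory, and then two games that mark the limits of the theorems.

### A. An equilibrium with memory

Let $x_{t+1}=u^1_t+u^2_t+w_t$, with stage costs $x^2+(u^p)^2$. Consider
$$K^{1,2}=\frac{\pm2-\lambda}{2-3\lambda^2},\qquad\text{which give}\qquad Z^{1,2}=\frac1{2-\lambda^2}\begin{bmatrix}\lambda(2-3\lambda^2)\\2(1\pm\lambda-\lambda^2)\end{bmatrix}.$$
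The profile is stabilising, $Z^p$ has no zero, and $Z^{p\sim}Z^p=5$. Since $T^p=Z^p-D^{pp}$, Lemma 1 shows that this is a perfect FNE. Its cost is $4\Sigma_w$, compared with $\Sigma_w$ for the equilibrium $K=0$.

### B. A game that needs unstable policies

Let $S=\begin{bmatrix}3&2\\2&3\end{bmatrix}$ and $S^p=S-e_pe_p^\top\succ0$, and write $|x|_S^2=x^\top Sx$. Two players with scalar inputs control a state $(x',x'')\in\mathbb R^2\times\mathbb R^2$ through
$$x'_{t+1}=u_t+w'_t,\qquad x''_{t+1}=x'_t+w''_t .$$
Their stage costs are
$$\|y^1\|^2=\tfrac12|x'|^2_{S^1}+\tfrac12|x''|^2_{S^1}+(u^1)^2,\qquad\|y^2\|^2=|x'|^2_{S^2}+2|x'+x''|^2_S+(u^2)^2.$$

**Theorem 3.** This game satisfies Assumptions 1 and 2a, but has no FNE in stable policies. In particular, it has no FNE in memoryless or finite-impulse-response linear policies.

*Proof.* The assumptions are immediate. With $K_s=0$ and $s=1+\lambda/2$, we have $\Pi^1=S$ and $\Pi^2=4s^\sim sS$. Suppose that $K$ is a stable FNE. Then $M$ is a unit of $\mathcal A_+$, with inverse $L=I-KG_xB$.

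Put $\Theta=M^\sim SM$. By (8), the first row of $\Theta$ and the second row of $s^\sim s\Theta$ are anticausal. Since $\Theta=\Theta^\sim$, the functions $\Theta_{11}$, $s^\sim s\Theta_{22}$ and $s^\sim\Theta_{12}$ are both causal and anticausal. They are therefore real constants $c_1$, $c_2$ and $c$.

Taking determinants gives $5|s\det M|^2=c_1c_2-c^2$ on $\mathbb T$. A causal unit of constant modulus is constant, so $s\det M=1$ and $c_1c_2-c^2=5$. With $\hat S=5S^{-1}$, it follows that
$$L\hat SL^\sim=5\Theta^{-1}=\begin{bmatrix}c_2&-cs\\-cs^\sim&c_1s^\sim s\end{bmatrix}.\tag{10}$$
Thus $L\hat S=5\Theta^{-1}M^\sim$ has no power above $\lambda$, and $L=I+L_1\lambda$. The coefficient of $\lambda$ in (10) shows that the second row of $L_1\hat S$ is $(0,c_1/2)$. The constant term of the $(2,2)$ entry then gives
$$3+\tfrac3{20}c_1^2=\tfrac54c_1 .$$
This equation has no real root. ∎

Theorem 1 still provides a continuum of finite-dimensional equilibria for this game. In each of them, some policy is unstable.

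### C. A tug of war

Assumption 2 cannot simply be omitted from Theorem 1. Let $x_{t+1}=x_t/2+u^1_t+u^2_t+w_t$, with stage costs $p\,x^2+(u^1+u^2)^2$ for $p=1,2$. This game satisfies Assumption 1, as well as items a)–c) of [1, Assumption 3].

Put $g=\lambda/(1-\lambda/2)$. Condition (4) requires $(1+p|g|^2)\,|1+\Phi_u^1+\Phi_u^2|^2$ to be a nonzero constant on $\mathbb T$ for both values of $p$. This is impossible because $|g|$ is not constant. The game has no FNE in linear time-invariant policies.

## V. Concluding remarks

Under Assumptions 1 and 2, linear-quadratic games have finite-dimensional feedback Nash equilibria, and the equilibrium conditions place no restriction on any finite initial part of the policies. Finite delays therefore do not obstruct existence in this class. For almost all such games with independent inputs, stable policies suffice.

The construction is centralised and uses large responses. We obtain no bound on the cost or order of the equilibria, and operational constraints are covered only for small disturbances. Finding efficient equilibria, and learning them without coordination, remain open problems.

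---

# Supplementary Material

Section S-I constructs the carriers. Section S-II proves the remaining statements of the main text.

## S-I. Construction of carriers

Consider general data $(\Pi_i,b_i)$ and a partition $\{1,\dots,m\}=\mathcal I\cup\mathcal J$. Suppose that $\mathbb R^n=\mathbb R^{n_0}\oplus\mathbb R^{\mathcal J}$, where $b_i\in\mathbb R^{n_0}$ for $i\in\mathcal I$ and the $b_j$, $j\in\mathcal J$, are the unit vectors of $\mathbb R^{\mathcal J}$.

For $H_0\in\mathcal R^{m\times n_0}$, let $W_0$ have the rows $(H_0b_i)^\sim\Pi_i$, $i\in\mathcal I$. We call $H_0$ a *seed* if:

1. $W_0H_0$ is anticausal.
2. At every point of $\mathbb T$, $W_0$ has full row rank and each $\Pi_j$, $j\in\mathcal J$, is positive definite on $\ker W_0$.
3. For $\mathcal L=\mathcal I$ and for each $\mathcal L=\{j\}\subseteq\mathcal J$, there is a tame map $\mathcal T_{\mathcal L}$ on column vectors such that $[W_0\mathcal T_{\mathcal L}f]_+=f$ and $H_0^\sim\Pi_l\mathcal T_{\mathcal L}f$ is causal for all $l\in\mathcal L$.

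**Lemma S1.** Let all $\Pi_i\succ0$ on $\mathbb T$, let $n_0=1$, and let $b_i=1$ for $i\in\mathcal I$. Suppose that $h\in\mathcal R^m$ satisfies $h^\sim\Pi_ih=1$ for $i\in\mathcal I$, and that the vectors $\Pi_ih$, $i\in\mathcal I$, are linearly independent on $\mathbb T$. Then $h$ is a seed.

*Proof.* All entries of $W_0h$ equal 1, so conditions 1 and 2 hold. Let $W_0^\dagger\in\mathcal R$ be a right inverse of $W_0$. The map $\mathcal T_{\mathcal I}f=W_0^\dagger f$ satisfies $h^\sim\Pi_i\mathcal T_{\mathcal I}f=f_i$, which is causal.

For $j\in\mathcal J$, let $o$ be the spectral factor of $h^\sim\Pi_jh$, and put
$$\chi=o^{-1}h^\sim\Pi_jW_0^\dagger f,\qquad\mathcal T_{\{j\}}f=W_0^\dagger f-h\,(o^\sim)^{-1}(\chi-[\chi]_+).$$
The scalar multiplying $h$ is anticausal, so $[W_0\mathcal T_{\{j\}}f]_+=f$. Also, $h^\sim\Pi_j\mathcal T_{\{j\}}f=o[\chi]_+$ is causal. Each term is a fixed rational matrix times a causal function, so both maps are tame. ∎

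**Lemma S2.** Every seed extends to a carrier $H=[H_0\ \ H_1]$ with
$$W(H)H=\begin{bmatrix}W_0H_0&0\\ *&Y'\end{bmatrix},$$
where $Y'$ is lower triangular with diagonal entries 1.

*Proof.* We use induction on $|\mathcal J|$. If $\mathcal J$ is empty, take $H=H_0$. The map $\mathcal T_{\mathcal I}$, applied to each column, is then a right inverse of $\Lambda_H$.

Otherwise, let $N\in\mathcal R^{m\times|\mathcal J|}$ be a kernel basis of $W_0$. Multiply it by a Blaschke product so that every $H_0^\sim\Pi_lN$ is causal. For all causal $\zeta$ and all $l$,
$$W_0N\zeta=0,\qquad[(N\zeta)^\sim\Pi_lH_0]_+=0.\tag{S1}$$
Consider the reduced data $\Pi_j'=N^\sim\Pi_jN\succ0$ and $b_j'=e_j$, for $j\in\mathcal J$. By Lemma S1, the first unit vector, divided by a spectral factor, is a seed for these data. Induction and (9) give a causal carrier $H'$, with right inverse $\mathcal T'$, such that $Y'=W'(H')H'$ is lower triangular with diagonal entries 1. In particular, $Y'$ is a unit of $\mathcal A_-$.

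Put $H=[H_0\ \ NH']$. Then $W(H)=\mathrm{col}(W_0,W_1)$ with $W_1N=W'(H')$, so $W(H)$ is invertible on $\mathbb T$. By (S1), $W(H)H$ is anticausal and has the stated form.

Order the four blocks of $\Lambda_H\eta$ as in the following table. Each choice of $\eta$ produces a given $f$ in its own block and zero in all earlier blocks.

| Block | Choice of $\eta$ | Justification |
|---|---|---|
| Upper left | $[\mathcal T_{\mathcal I}f\ \ 0]$ | Condition 3 |
| Lower left | $[NH'[Y'^{-1}f]_+\ \ 0]$ | (S1) and $[Y'[Y'^{-1}f]_+]_+=f$ |
| Upper right | $[0\ \ (\mathcal T_{\{j\}}f_j)_{j\in\mathcal J}]$, with $f_j$ the columns of $f$ | Condition 3 |
| Lower right | $[0\ \ N\mathcal T'f]$ | (S1) and $\Lambda'_{H'}\mathcal T'f=f$ |

All four maps are tame. Forward substitution therefore gives a tame right inverse of $\Lambda_H$. ∎

**Proof of Lemma 3.** Let $\mathcal I$ be the shared inputs and $\mathcal J$ the others. Since $\ker B\subseteq\mathbb R^{\mathcal I}$, the $b_j$, $j\in\mathcal J$, are independent modulo the span of the $b_i$, $i\in\mathcal I$. A change of basis of $\mathbb R^n$, which does not affect Definition 3, gives the required decomposition. By Lemma S2 and (9), it suffices to find a seed.

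If $B$ has full column rank, then $\mathcal I$ is empty and all $\Pi_j\succ0$ by (5). Thus $H_0=0$ is a seed.

Otherwise, let $H_0$ be the restriction of $\Gamma$ to $\mathbb R^{n_0}$, and put $G_u=I+K_sG_xB$. Since $\det G_u=\det(I-\lambda A)/\det(I-\lambda A_s)$, this matrix is invertible on $\mathbb T$. Moreover, $G_u$ fixes $\ker B$ pointwise, and
$$\Gamma^\top\Pi_l=\Gamma^\top D_l^\top G_l=\Gamma^\top R_lG_u .$$
Hence $W_0=\Omega G_u$, where $\Omega$ has the constant rows $b_i^\top\Gamma^\top R_i$. By Assumption 2b, $\Omega$ has full row rank and is injective on $\mathbb C^{\mathcal I}$.

Condition 1 holds because $W_0H_0=\Omega H_0$ is constant. For condition 2, suppose that $W_0a=0$ and $G_ja=0$ at a point of $\mathbb T$. Then $a\in\ker B$ by (5), so $\Omega a=0$ and $a=0$. For condition 3, take $\mathcal T_{\mathcal L}f=G_u^{-1}\Omega^\dagger f$, with $\Omega^\dagger$ a constant right inverse. Then $W_0\mathcal T_{\mathcal L}f=f$, and $H_0^\sim\Pi_l\mathcal T_{\mathcal L}f=H_0^\top R_l\Omega^\dagger f$ is causal for every $l$. ∎

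## S-II. Proofs of the remaining results

### A. Proof of Proposition 1

a) Without cross weights, the matrix in Assumption 2b is block diagonal over the players. The block of player $p$ is $\Gamma_p^\top$ times a principal submatrix of $D^{pp\top}D^{pp}\succ0$. Here $\Gamma_p=[e_{i'}^\top\Gamma b_i]$ is indexed by the shared inputs of $p$.

These $b_i$ are independent, and $\ker B$ projects onto the corresponding coordinates. Hence $\Gamma_p=I$ for some $\Gamma$ with $B\Gamma=0$. Each block determinant is thus a nonzero polynomial on $\{\Gamma:B\Gamma=0\}$, and so is their product. Fix a $\Gamma$ at which the product is nonzero. The determinant is then a nonzero polynomial in the weights, which proves the second claim.

b) Fix $\lambda\in\mathbb T$. The states $x$ in Definition 2 form a complex subspace of dimension $m\ge2$. Choose coordinates $x_k$ and $x_l$ that are independent on it. The forms $|x_k|^2$, $|x_l|^2$ and $\operatorname{Re}\bar x_kx_l$ are then independent there. Alignment at $\lambda$ therefore confines $Q^1$ to an affine set of codimension at least two. The union of these sets over $\mathbb T$ is semialgebraic and has positive codimension.

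c) Here $u$ ranges freely over $\mathbb C^m$. Alignment would give
$$c\,x^*Q^2x+\|D^{11}u^1\|^2-c'\|D^{22}u^2\|^2=0$$
for some real $c$ and some $c'>0$. Taking only $u^1$ nonzero forces $c<0$, while taking only $u^2$ nonzero forces $c>0$. ∎

### B. Proof of Lemma 1

We drop the index $p$. A deviating player can reconstruct past noise from the states, so $d_t=\Delta w_{t-k}$ is a deviation for every $k\ge1$ and every matrix $\Delta$. By (3), its cost is $\|(T+Z\Delta\lambda^k)\Sigma_w^{1/2}\|_{\mathcal H_2}^2$. Stationarity at $\Delta=0$ makes the $k$-th coefficient of $Z^\sim T$ vanish, which proves (4). These deviations are linear policies, and they are stable if $K$ is stable and $\Delta$ is small.

For the converse, put $J^\star=\|T\Sigma_w^{1/2}\|^2_{\mathcal H_2}$, the cost of not deviating. Consider a deviation with finite cost. Applying a causal left inverse of $Z$ to (3) gives $\sum_{t<\tau}\mathrm E\|d_t\|^2=O(\tau)$.

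Let $w^\tau$ and $d^\tau$ be the signals set to zero from time $\tau$ onwards. By (4), $(Z^\sim Tw^\tau)_t$ is linear in the $w_s$ with $s\ge t$. These are centred and independent of $d_t$. Therefore $\mathrm E\langle Tw^\tau,Zd^\tau\rangle=0$, and
$$\mathrm E\|Tw^\tau+Zd^\tau\|_{\ell_2}^2\ge\mathrm E\|Tw^\tau\|_{\ell_2}^2\ge\tau J^\star .$$
The signal on the left equals $y$ before time $\tau$. Since $T$ and $Z$ have exponentially decaying coefficients, its remaining expected energy satisfies
$$r_\tau\le c\sum_{t<\tau}\rho^{\tau-t}\,\mathrm E(\|w_t\|^2+\|d_t\|^2)$$
for constants $c>0$ and $\rho<1$. The averages of $r_\tau$ are bounded, so $r_\tau$ is bounded along a subsequence. Hence $J\ge J^\star$.

For perfection, note that any history $x_0,\dots,x_\tau$ is generated under $K$ by some $w_{-1},\dots,w_{\tau-1}$. A deviation starting at time $\tau$ with finite total cost has $d\in\ell_2$. By (4), $Z^\sim Tw$ vanishes from time $\tau$ onwards, so $\|y\|^2=\|Tw\|^2+\|Zd\|^2$. The deviation is not profitable. ∎

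### C. Proof of Lemma 4

Let $\mathcal Z$ consist of $0$ and the points of $\mathbb D$ where some $LH\Xi$ loses rank. This set is finite, closed under conjugation, and disjoint from $\mathbb T$. Let $\theta_1$ be a Blaschke product with a double zero at each point of $\mathcal Z$ and no other zeros, and put $\theta=\lambda^\nu\theta_1$.

Let $\mathcal T$ be a right inverse of $\partial_X\mathcal F(0,H)$. We seek
$$X=\epsilon\bar X+\lambda^\nu U,\qquad U=P+\theta_1(H+\mathcal T\zeta),$$
where $P$ is a real polynomial matrix of degree at most one. At $(\epsilon,P,\zeta)=0$, we have $\mathcal F=0$, and the derivative in $\zeta$ is the identity. The implicit function theorem gives a smooth solution $\zeta(\epsilon,P)$ with $\zeta(0,0)=0$.

For $|\mu|<1$, let $r_\mu U$ be the remainder of $U$ modulo $(\lambda-\mu)(\lambda-\bar\mu)$. The operator $r_\mu$ depends continuously on $\mu$, and $r_\mu U=P$ for $\mu\in\mathcal Z$. Hence $P\mapsto r_\mu U$ has an invertible derivative for all small $(\epsilon,P)$ and all $\mu$ in an open neighbourhood $\mathcal N$ of $\mathcal Z$. For these $\mu$, the map $P\mapsto U(\mu)$ is a submersion into $\mathbb K^{m\times k}$, where $\mathbb K=\mathbb R$ for real $\mu$ and $\mathbb K=\mathbb C$ otherwise.

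Fix a small $\epsilon>0$ and a triple $(L,\Xi,E)$, and let $\Xi$ have $k'$ columns. For small $P$, the matrix $L(X\Xi+\epsilon E)$ has full rank on $\mathbb D\setminus\mathcal N$, because it is close to $\theta LH\Xi$. It has full rank at $0$ by hypothesis. A loss of rank at $\mu\in\mathcal N\setminus\{0\}$ means that
$$L(X(\mu)\Xi+\epsilon E)a=0$$
for some line $[a]$ in $\mathbb K^{k'}$. Since $\Xi a\ne0$, these are $\operatorname{rank}L$ equations over $\mathbb K$ with independent derivatives in $P$. The pair $(\mu,[a])$ has only $k'<\operatorname{rank}L$ degrees of freedom over $\mathbb K$.

For real and for non-real $\mu$, the solutions $(P,\mu,[a])$ therefore form a manifold of smaller dimension than the space of $P$. Its projection has measure zero. Almost every small $P$ thus works for all triples. ∎

### D. Proof of Theorem 2

By (6) and $\det(I+BV)=\det M$, the profile is stable if $M$ is a unit of $\mathcal A_+$. We first solve (8) with a matrix of rank $m-1$, and then perturb it so that its determinant becomes a small multiple of a unit.

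All $\Pi_i$ are positive definite on $\mathbb T$ by (5). Relabel the inputs so that $\Pi_1$ and $\Pi_2$ are nowhere proportional. Take $\nu$ and $\bar V$ as in Theorem 1, and put $\bar M=I+\bar VB$.

*Step 1: a direction on which the two players disagree.* At each $\lambda\in\mathbb T$, the vectors $a$ for which $\Pi_1a$ and $\Pi_2a$ are dependent lie in finitely many proper complex subspaces. Among real vector polynomials of degree at most one, taking such a value has codimension at least two for non-real $\lambda$, and at least one for $\lambda=\pm1$. The union over $\mathbb T$ is semialgebraic of positive codimension. Hence there is a polynomial $a_0$ with $\Pi_1a_0$ and $\Pi_2a_0$ independent on all of $\mathbb T$.

Choose a polynomial row $\ell$ with $\ell\Pi_2a_0=0$ and $\ell\Pi_1a_0\ne0$. Put $a=a_0+\rho\lambda^k\ell^\sim$ and $\pi_i=a^\sim\Pi_ia$. For a small fixed $\rho>0$, the independence persists for every $k$. Furthermore,
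$$\lambda^k\pi_i=(\rho\ell+\lambda^ka_0^\sim)\,\Pi_i\,(a_0+\rho\lambda^k\ell^\sim).$$
As $k\to\infty$, the order of this function at $0$ is eventually constant for $i=1$ and tends to infinity for $i=2$. Fix $k$ so that $\pi_2/\pi_1$ vanishes to order at least $\nu$ at $0$.

Write $\pi_2/\pi_1=\sigma^\sim\sigma$, with $\sigma^\sim$ its spectral factor. Let $h$ be $a$ divided by the spectral factor of $\pi_2$. Then
$$\sigma^\sim\sigma\,h^\sim\Pi_1h=h^\sim\Pi_2h=1.\tag{S2}$$
The function $\sigma$ is a rational unit of $\mathcal A_-$ that vanishes to order at least $\nu$ at $0$. Thus $\sigma=\alpha/\beta$ for coprime polynomials of a common degree $\kappa\ge\nu$, with $\alpha\equiv0$ and $\lambda^\kappa/\beta$ a unit of $\mathcal A_-$. Since $\beta$ is coprime to $\lambda^\nu\alpha$, there are polynomials $\alpha'\equiv0$ and $\beta'$ with $\beta\beta'-\alpha\alpha'=1$.

*Step 2: new variables.* For causal $X=[g\ M_3\cdots M_m]$, a causal column $c$, and real $\delta$, define the first two columns of $M$ by
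$$M_1=\alpha g+\delta\beta'c,\qquad M_2=\beta g+\delta\alpha'c .$$
Then
$$\det M=\delta\det[c\ X],\qquad M_1=\sigma M_2+\delta c/\beta.\tag{S3}$$
Put $\hat W=\mathrm{diag}(\sigma,1,\dots,1)\,\mathsf W(M)$. Since $\sigma$ and $\lambda^\kappa/\beta$ are units of $\mathcal A_-$, equation (8) follows from
$$\big[\hat W\,[M_2\cdots M_m]\big]_+=0,\qquad[\lambda^{-\kappa}\hat Wc]_+=0.\tag{S4}$$

From now on, $W$, $\mathcal Q$ and $\Lambda$ refer to the data $(\sigma^\sim\sigma\Pi_1,\Pi_2,\dots,\Pi_m)$ with the vectors $(e_1,e_1,e_2,\dots,e_{m-1})$ of $\mathbb R^{m-1}$. Let $\Delta=\mathrm{diag}(\beta,1,\dots,1)$. At $\delta=0$, we have $\hat W=W(X\Delta)$, and the first equation in (S4) is $\mathcal Q(X\Delta)=0$.

*Step 3: the first equation at $\delta=0$.* By (S2) and Lemmas S1 and S2, these data have a carrier $H$, with right inverse $\mathcal T$. Deleting the first row of $W(H)H$ leaves a unit of $\mathcal A_-$. In particular, $H$ has full column rank on $\mathbb T$.

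Choose a polynomial $v_0\equiv\det\bar M$ without zeros in $\mathbb D$. To obtain one, exponentiate the Taylor polynomial of $\log\det\bar M$ of degree $\nu-1$ and truncate at a high order. By (9), we may multiply $H$ by a Blaschke product so that:

- $H\Delta^{-1}$, $W(H)^{-1}$ and all $(\mathcal Tf)\Delta^{-1}$ lie in $\lambda^\nu\mathcal A_+$;
- $v_0\det W(H)$ is anticausal.

These properties survive multiplication by any further Blaschke product $\theta$. At $X=\theta H\Delta^{-1}$, and hence at all nearby $X$, the matrix $W=W(X\Delta)$ is therefore invertible on $\mathbb T$, and the operators
$$\eta\mapsto\Lambda_{X\Delta}(\eta\Delta),\qquad c\mapsto[Wc]_+,\qquad c\mapsto[\lambda^{-\kappa}Wc]_+,\qquad v\mapsto[v\det W]_+\tag{S5}$$
from $\lambda^\nu\mathcal A_+$ to $\lambda\mathcal A_+$ are split.

Apply Lemma 4 to $\mathcal F(\epsilon,X)=\mathcal Q(X\Delta)$ at $H\Delta^{-1}$, with $\bar X=[\beta'\bar M_2\ \ \bar M_3\cdots\bar M_m]$ and the single triple $(I_m,I_{m-1},0)$. We obtain a solution $X\equiv\epsilon\bar X$ with full column rank on $\mathbb D$. Choose it close enough to $\theta H\Delta^{-1}$ that:

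- $W$ is invertible on $\mathbb T$ and the operators (S5) are split;
- deleting the first row of $WX\Delta$ leaves a unit of $\mathcal A_-$;
- some unit $v\equiv v_0$ of $\mathcal A_+$ makes $v\det W$ anticausal.

For the last property, $[v_0\det W]_+$ is small, so the last operator in (S5) removes it by a small correction to $v_0$.

*Step 4: the second equation at $\delta=0$.* We have $\det[\beta\bar M_1\ X]\equiv\epsilon^{m-1}v$. The maximal minors of $X$ have no common zero in $\mathbb D$, so they generate $\mathcal A_+$. Hence there is $c_0\equiv\beta\bar M_1$ with $\det[c_0\ X]=\epsilon^{m-1}v$.

Put $X'=X\,\mathrm{diag}(\lambda^\kappa,1,\dots,1)$ and $Y=WX'$. Since $\lambda^\kappa/\beta$ is a unit of $\mathcal A_-$, the matrix $Y$ is anticausal, and its last $m-1$ rows form a unit $Y_\flat$ of $\mathcal A_-$. Let $f$ consist of the last $m-1$ entries of $\lambda^{-\kappa}Wc_0$, and set
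$$c=c_0-\lambda^\kappa X'[Y_\flat^{-1}f]_+ .$$
Then $c\equiv c_0$ and $\det[c\ X]=\epsilon^{m-1}v$. The last $m-1$ entries of $\lambda^{-\kappa}Wc$ are anticausal, and so is
$$\det[\lambda^{-\kappa}Wc\ \ Y]=\epsilon^{m-1}v\det W .$$
Expand this determinant along its first column. The cofactor of the first entry is the unit $\det Y_\flat$, and all other terms are anticausal. The first entry is therefore anticausal too. Thus $(X,c)$ solves (S4) at $\delta=0$.

*Step 5: perturbation in $\delta$.* Allow increments of $X$ and $c$ in $\lambda^\nu\mathcal A_+$. At $\delta=0$, the first equation in (S4) does not involve $c$. The derivative in $(X,c)$ is thus block triangular, and its diagonal blocks are split by (S5). The implicit function theorem continues the solution to small $\delta>0$.

By (S3), $M$ is then a unit of $\mathcal A_+$, and $M\equiv\bar M\,\mathrm{diag}(\delta,\epsilon,\dots,\epsilon)$. The matrix $\hat W$ is close to $W$, and $\sigma$ is a unit of $\mathcal A_-$. Hence $\mathsf W(M)$ is invertible on $\mathbb T$, and $\eta\mapsto[\mathsf W(M)\eta]_+$ maps $\lambda^\nu\mathcal A_+$ onto $\lambda\mathcal A_+$. Rescaling the columns of $M$ preserves these properties and (8), so we may assume $M\equiv\bar M$.

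*Step 6: the equilibrium.* Choose $\eta\in\lambda^\nu\mathcal A_+$ with $[\mathsf W(M)(\bar V+\eta)+\Psi(M)]_+=0$. With $B^\dagger$ a left inverse of $B$, put
$$V=(M-I)B^\dagger+(\bar V+\eta)(I-BB^\dagger).$$
Then $I+VB=M$ and $V\equiv\bar V$. Equation (7) holds on the range of $B$ by (8), and on the range of $I-BB^\dagger$ by the choice of $\eta$.

By Lemma 2, $V$ is rational, and (6) gives $K\in\mathcal{RH}_\infty$. Finally, $Z^p=G^pME^p$ has full column rank on $\mathbb D$, by (5) and $Z^p(0)=D^{pp}$. Lemma 1 shows that $K$ is a perfect FNE. ∎
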